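# A Complete Graphical Criterion for Uniformly Consistent Recovery of Distributions from Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mohan and Pearl [2014] gave a sufficient condition for recovering the joint distribution $P(V)$ from a missingness graph with latent variables. We replace it with a strictly weaker condition, the absence of a structure that we call a *trap*, and prove that the new condition is exact. In every semi-Markovian missingness graph it is equivalent to each of three properties: a weighting formula of their kind exists; an unrestricted $P(V)$ is recoverable when only complete records are assumed to have positive probability; and an unrestricted $P(V)$ has a uniformly consistent estimator when that probability is bounded below. A polynomial-time procedure returns either a trap or a closed-form estimand, which can be estimated at rate $n^{-1/2}$. We also give a necessary and sufficient criterion of the second kind for every marginal and conditional distribution.

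## 1 Introduction

Conclusions drawn from an incomplete dataset depend on assumptions about why its entries are absent. Missingness graphs, or m-graphs, make those assumptions explicit (Mohan et al. [2013]). The main result of Mohan and Pearl [2014], their Theorem 2, gives a graphical condition under which $P(V)$ equals the distribution of complete records divided by a product of observable response rates. This estimand has two useful features. It stays valid whatever the distribution of the substantive variables, and it does not require any incomplete pattern to occur.

Their condition is sufficient but not necessary. Later algorithms recover $P(V)$ in more graphs (Tian [2016], Bhattacharya et al. [2019], Guo and Nabi [2026]), but they have no matching converse. The complete criterion of Nabi et al. [2020] concerns a different query, the joint law of the variables and their missingness indicators. These results also assume that certain incomplete patterns have positive probability.

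We determine, for all m-graphs, exactly how far the theorem of Mohan and Pearl extends while keeping its two features. The graph may have directed edges between indicators, and latent common causes anywhere. Without a trap, $P(V)$ is given by a product formula, even in some graphs where both the criterion of Nabi et al. and the algorithm of Tian fail. With a trap, the worst-case error of every estimator stays above a fixed constant at every sample size. This holds even for strictly positive distributions in which nearly all records are complete.

We do not characterize pointwise recoverability under strict positivity. A graph with a trap can be recoverable in that weaker sense. Our results show that such recovery must either be non-uniform or rely on restrictions on $P(V)$ itself.

Section 2 sets up the model. Section 3 states the main theorem and the recovery procedure, and Section 4 gives the impossibility results. Section 5 treats marginal and conditional queries, and Section 6 treats attrition. Section 7 reviews earlier work and Section 8 concludes. All proofs are in the appendix.

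## 2 Missingness Graphs and Recoverability

An m-graph $G$ is a DAG on substantive variables $V=V_o\cup V_m$, latent variables $U$ and indicators $R=\{R_X:X\in V_m\}$. Members of $V_o$ are always observed. A variable $X\in V_m$ is observed when $R_X=0$ and missing when $R_X=1$. We omit the proxy variables from the graph. Latent variables have no parents, and every child of an indicator is an indicator. Substantive variables have finite state spaces, and $k=|R|$.

We write $A\leftrightarrow B$ when $A$ and $B$ share a latent parent. For $N\subseteq V\cup R$, $G[N]$ consists of $N$ and the directed and bi-directed edges among its members. Its *districts* are its connected components under bi-directed edges.

For $W\subseteq V$, $R_W$ is the set of indicators of $W\cap V_m$. For $T\subseteq R$, we put $V_T=V_o\cup\{X:R_X\in T\}$, and "$T=0$" means that all members of $T$ equal $0$. The set $An(T)$ consists of $T$ and all *indicators* that are ancestors of a member of $T$. We call $T$ *ancestral* if $An(T)=T$. A record consists of the indicators and the observed values, and its law $P^*$ is the *manifest distribution*.

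**Definition 1 (Cells and blankets).** *For $S\subseteq R$, consider the districts of $G[V\cup S]$ that meet $S$. Their intersections with $S$ are the* cells *of $S$, and $S$ is* linked *if it has exactly one cell. The* blanket *$M(S)$ is the set of substantive variables that belong to these districts or are parents of their members.*

The district containing a cell $C$ consists of $C$ and those districts of $G[V]$ that have a bi-directed edge to $C$. It depends only on $C$, and we denote it by $D_C$. It follows that the cells of $S$ are its maximal linked subsets, and that $M(S)=\bigcup_{I\in S}M(\{I\})$.

### 2.1 Recoverability

A law $P(V,R)$ is *compatible* with $G$ if it is the margin of a Bayesian network on $G$. It is *strictly positive* if $P(v,r)>0$ for all $v,r$. Mohan and Pearl call a query recoverable if it can be consistently estimated for every compatible law with a positive manifest distribution. We work with a larger class of laws, in which the graph constrains only the missingness process.

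**Definition 2 (Robust recoverability).** *Let $\mathcal M(G)$ be the class of laws $P(v,r)=P(v)P_0(r|v)$ such that:*

1. *$P_0$ is compatible with $G$, and $P(V)$ is any distribution whose support lies in that of $P_0(V)$;*
2. *$P(R=0|v)>0$ whenever $P(v)>0$.*

*Let $\mathcal M_\delta(G)$ be the subclass in which $P(R=0|v)\ge\delta$ whenever $P(v)>0$. A query is* robustly recoverable *if, for every choice of state spaces, any two laws in $\mathcal M(G)$ with the same manifest distribution agree on it.*

Every law admitted by Mohan and Pearl lies in $\mathcal M(G)$, so our estimands also establish recoverability in their sense.

A *response rate* is a probability $P(S=0\,|\,w,K=0)$, where $S,K\subseteq R$ and $w$ is a value of a set $W\subseteq V$ with $R_W\subseteq K$. Response rates can be read from the manifest distribution. For a strictly positive law, the list of all of them is a point of $(0,1]^d$ for some finite $d$.

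## 3 Recovering the Joint Distribution

**Definition 3 (Trap).** *A trap is a linked set $H\subseteq R$ such that $H\subseteq An(R_{M(H)})$.*

In words, each member of a trap is the indicator of a variable in the trap's blanket, or an ancestor of such an indicator. The failure of any member can therefore conceal a variable on which the trap depends.

**Theorem 1 (Recoverability of $P(V)$).** *For every m-graph $G$ and every $\delta\in(0,1)$, the following are equivalent.*

*(a) $G$ has no trap.*

*(b) For all state spaces and each $v$, there is a continuous function on $(0,1]^d$ that maps the response rates to $P(R=0|v)$ for every strictly positive $P$ compatible with $G$.*

*(c) $P(V)$ is robustly recoverable.*

*(d) For all state spaces, there are estimators $\hat P_n$, based on $n$ independent records, such that $\mathbb E\|\hat P_n-P(V)\|_1\to0$ uniformly over the strictly positive laws in $\mathcal M_\delta(G)$.*

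*Condition (a) can be decided in time $O(k|G|)$, where $|G|$ counts nodes and edges. When it holds, every $P\in\mathcal M(G)$ satisfies*

$$P(v)=\frac{P(v,R=0)}{\prod_{I\in R}\rho_I(v)},\qquad \rho_I(v)=P(I=0\,|\,v_{M_I},\,K_I=0),\tag{1}$$

*with $P(v)=0$ wherever the numerator vanishes.*

The sets $M_I$ and $K_I$ come from running the following procedure on each cell of $R$.

> **PEEL$(C)$**
>
> 1. Let $K=An(R_{M(C)})$. If $C\subseteq K$, report $C$ as a trap and return.
> 2. List $C\setminus K$ in topological order as $I_1,\dots,I_m$. For each $j$, set
> $$M_{I_j}=M(C),\qquad K_{I_j}=An(K\cup\{I_1,\dots,I_j\})\setminus\{I_j\}.$$
> These indicators are now *peeled*.
> 3. Run PEEL on each cell of $C\cap K$.

Since $R_{M_I}\subseteq K_I$, each $\rho_I$ is a response rate.

Theorem 2 of Mohan and Pearl partitions $R$ into blocks $R^{(i)}$, with no edge or collider path between different blocks. It defines $Mb(R^{(i)})$ as the substantive variables joined to a block by an edge or a collider path, and requires $R^{(i)}\cap R_{Mb(R^{(i)})}=\emptyset$ for all $i$.

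**Proposition 1.** *Every m-graph that satisfies this requirement is trap-free.*

The denominator of their estimand is a product of response rates. Hence the equivalence of (a) and (b), which is stated in their own model, gives the exact range of all formulas of that type. The next example shows that this range is larger than their theorem's.

**Example 1.** Let $X_1,X_2,X_3$ be partially observed and form a complete DAG in this order, with indicators $R_1,R_2,R_3$. Add the edges

$$X_1\to R_2,\qquad X_2\to R_3,\qquad X_3\to R_1,\qquad R_1\leftrightarrow R_2.$$

The collider path $X_1\to R_2\leftrightarrow R_1$ violates both the condition of Mohan and Pearl and that of Nabi et al. [2020]. Algorithm REJ, as stated in Tian [2016], does not succeed either. To isolate $P(x_3|x_1,x_2)$ it must divide out the c-factor of $\{R_1,R_2\}$, and it never returns a c-factor that contains the indicator of one of its own arguments.

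The cells of $R$ are $\{R_1,R_2\}$ and $\{R_3\}$. The first has blanket $\{X_1,X_3\}$, so $R_2$ is peeled. The remaining set $\{R_1\}$ has the smaller blanket $\{X_3\}$, so $R_1$ is peeled next. The cell $\{R_3\}$ is peeled at once. Thus

$$P(v)=\frac{P(v,R=0)}{P(R_2=0|x_1,x_3,R_1=R_3=0)\;P(R_1=0|x_3,R_3=0)\;P(R_3=0|x_2,R_2=0)}.$$

### 3.1 Stability of the Estimand

Given any distribution $\tilde P$ on records, let $\tilde\rho_I$ denote its response rates and define

$$\hat P(v)=\frac{\tilde P(v,R=0)}{\max\{\delta,\ \prod_I\tilde\rho_I(v)\}},$$

with $\hat P(v)=0$ when the numerator is zero.

**Theorem 2.** *If $G$ has no trap and $P\in\mathcal M_\delta(G)$, then*

$$\|\hat P-P(V)\|_1\le\frac{k+1}{\delta^2}\,\|\tilde P-P^*\|_1 .$$

*In particular, if $\tilde P$ is the empirical distribution of $n$ independent records and $L$ is the number of possible records, the expected error is at most $(k+1)\delta^{-2}\sqrt{L/n}$.*

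The constant in the first bound does not depend on the state spaces, on $P(V)$, or on the probability of any incomplete pattern.

## 4 Non-recoverability in the Presence of a Trap

Call a law *monotone* if, with probability one, an indicator equals $1$ whenever one of its parent indicators does.

**Theorem 3 (Non-recoverability of $P(V)$).** *Suppose $G$ has a trap. Let $\delta\in(0,1)$ and let all substantive variables be binary. There are monotone laws $P_1,P_2\in\mathcal M_\delta(G)$, with full support on $V$, such that*

$$P_1^*=P_2^*\qquad\text{and}\qquad\gamma:=\|P_1(V)-P_2(V)\|_1>0.$$

*Moreover, for every $n$ and every estimator $\hat P_n$, the supremum of $\mathbb E\|\hat P_n-P(V)\|_1$ over the strictly positive laws in $\mathcal M_\delta(G)$ is at least $\gamma/2$.*

The obstructions in Theorem 3 of Mohan and Pearl are the one-element traps $\{R_X\}$ with $X\in M(\{R_X\})$. Larger traps need not contain any such obstruction.

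**Example 2.** Consider four partially observed variables and the edges

$$X_3\to X_4,\qquad X_4\to R_1\to R_3,\qquad X_3\to R_2\to R_4,\qquad R_1\leftrightarrow R_2.$$

No single indicator is a trap. No variable is joined to its own indicator by an edge or a collider path, so $P(V)$ is identified for strictly positive compatible laws (Nabi et al. [2020]). Yet $\{R_1,R_2\}$ is a trap with blanket $\{X_3,X_4\}$, and no estimator is uniformly consistent.

Theorem 3 allows $P(V)$ to be arbitrary. In two broad classes of graphs this freedom is not needed.

**Corollary 1.** *Suppose that (i) no district of $G$ contains two indicators, or (ii) for each cell $C$ of $R$, the members of $M(C)$ are pairwise adjacent. Then (c) and (d) remain equivalent to (a) when they are restricted to laws compatible with $G$.*

Class (i) permits any structure on $V$, any directed edges between indicators, and confounding between indicators and substantive variables. Class (ii) includes every m-graph that is complete on $V$.

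Some hypothesis of this kind is necessary. The graph $X_1\to R_2\leftrightarrow R_1\leftarrow X_2$ has a trap, but it also asserts that $X_1$ and $X_2$ are independent. Its compatible laws satisfy $P(x_1,x_2)=P(x_1|R_1=0)P(x_2|R_2=0)$.

## 5 Recovering Marginal and Conditional Distributions

A trap need not affect every query. Call $T\subseteq R$ *closed* if it is ancestral and $R_{M(T)}\subseteq T$. The set $R$ is closed, and so is any intersection of closed sets. Hence for each $W\subseteq V$ there is a smallest closed set $cl(W)$ containing $R_W$. It is found by repeatedly adding ancestors and indicators of blanket variables.

**Theorem 4 (Recoverability of $P(Y|X)$).** *Let $X,Y\subseteq V$ be disjoint, with $Y\ne\emptyset$, and let $T_0=cl(X\cup Y)$. Then $P(Y|X)$ is robustly recoverable if and only if every trap $H\subseteq T_0$ satisfies $M(H)\subseteq X$.*

*It suffices to check the traps reported by PEEL on the cells of $T_0$. When the condition holds and $P(x)>0$,*

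$$P(y|x)\ \propto\ \sum_{z}\frac{P(x,y,z,T_0=0)}{\prod_{I\in J}\rho_I(x,y,z)}.\tag{2}$$

*Here $J$ is the set of peeled indicators, $z$ ranges over the values of $V_{T_0}\setminus(X\cup Y)$ with positive numerator, and the right side is normalized over $y$.*

The blanket of a trap is never empty. Taking $X=\emptyset$ therefore shows that a marginal $P(Y)$ is robustly recoverable exactly when $cl(Y)$ contains no trap.

**Example 3.** In Example 2, the only trap has blanket $\{X_3,X_4\}$, so $P(X_1,X_2|X_3,X_4)$ is robustly recoverable. The query $P(X_1|X_3)$ is not, because $cl(\{X_1,X_3\})=R$ and $X_4$ lies outside the conditioning set.

## 6 Attrition

A participant who leaves a study misses all later visits, and a respondent who skips a question may never be asked its follow-up questions. When every directed edge between indicators expresses a rule of this kind, the law is monotone. If there is at least one such edge, strict positivity fails by design. Our criteria remain exact in this setting.

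**Corollary 2.** *Among the monotone laws in $\mathcal M(G)$, the manifest distribution determines $P(Y|X)$ for all state spaces if and only if the condition of Theorem 4 holds. In particular, it determines $P(V)$ if and only if $G$ has no trap.*

The indicators need not form a single chain, so the corollary covers branching and overlapping dropout processes with latent common causes.

## 7 Related Work

M-graphs and recoverability were introduced by Mohan et al. [2013] and developed by Mohan and Pearl [2014]. Shpitser et al. [2015], Bhattacharya et al. [2019] and Guo and Nabi [2026] gave sound algorithms for missingness processes described by DAGs. The last of these, like Definition 2, leaves $P(V)$ unrestricted. Tian [2016, 2017] gave sound algorithms that allow latent variables.

Nabi et al. [2020] proved that, under positivity, $P(V,R)$ is identified exactly when no variable is joined to its indicator by an edge or a collider path. Examples 1 and 2 show that their condition and ours are incomparable. Karvanen [2026] gives further sufficient conditions for non-identification of $P(V)$, and lists a complete characterization as open.

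The results closest to ours concern indicators without latent parents. There a trap is a single indicator $I$ with a parent $X$ such that $I\in An(R_X)$. The absence of this structure is the sufficient condition in Theorem 3 of Tian [2016]. Its presence is a *self-censoring path*, which Tikka and Karvanen [2024] showed to prevent identification under monotone missingness. For such graphs, the equivalence of (a) and (c) is essentially the combination of those two results. Our use of monotone laws to conceal a variable comes from Tikka and Karvanen. We add the general obstruction under latent confounding, the recursive estimand that matches it, the equivalences with (b) and (d), and the criterion for all conditional queries.

Our proofs use the district factorization of Tian and Pearl [2002]. Traps play a role like that of hedges in causal identification (Shpitser and Pearl [2006]). Parity constructions appear in that paper and in the proof of Theorem 3 of Mohan and Pearl. The lower bound uses Le Cam's two-point method. Robins et al. [2003] emphasized the gap between pointwise and uniform consistency in causal inference.

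## 8 Conclusion

One structure, detectable in polynomial time, marks the limit of the Mohan–Pearl recovery theorem in arbitrary m-graphs. In its absence, complete records can be reweighted by observable response rates, with error linear in the error of the manifest distribution. In its presence, the missingness model and a lower bound on the probability of a complete record do not suffice for uniform estimation. The same structure decides which marginal and conditional distributions are robustly recoverable.

## 9 Appendix

### 9.1 Correctness of PEEL

**Lemma 1.** *Let $P\in\mathcal M(G)$. For each linked set $C$ there is a nonnegative function $\varphi_C$ on the support of $P(V)$, depending only on $v_{M(C)}$, such that for every ancestral $T$,*

$$P(T=0|v)=\prod_{C\text{ a cell of }T}\varphi_C(v).$$

*Proof.* Take a Bayesian network for the law $P_0$ of Definition 2. For $D\subseteq V\cup R$, let

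$$q_D(v)=\mathbb E_U\prod_{N\in D}P_0(n\,|\,pa_N),$$

with every indicator in the expression set to $0$. This depends on $v$ only through the substantive members and parents of $D$.

If $T$ is ancestral, the indicators outside $T$ can be summed out of the network. Different districts of $G[V\cup T]$ have disjoint, and hence independent, sets of latent parents. So $P_0(v,T=0)$ is the product of $q_D(v)$ over these districts. In particular, $P_0(v)$ is the product of $q_\Delta(v)$ over the districts $\Delta$ of $G[V]$, and these factors are positive on the support.

Divide the first product by the second. Districts that do not meet $T$ cancel. Each cell $C$ contributes

$$\varphi_C=q_{D_C}\Big/\prod_{\Delta\subseteq D_C}q_\Delta,$$

which is a function of $v_{M(C)}$ and does not depend on $T$. ∎

**Lemma 2.** *Run PEEL on the cells of a closed set $T_0$. Let $J$ be the set of peeled indicators and $\mathcal H$ the family of reported sets.*

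*(i) Each member of $\mathcal H$ is a trap, and each trap contained in $T_0$ lies in a member of $\mathcal H$.*

*(ii) For $P\in\mathcal M(G)$ and $P(v)>0$,*

$$P(T_0=0|v)=\prod_{I\in J}\rho_I(v)\prod_{H\in\mathcal H}\varphi_H(v).\tag{3}$$

*(iii) The running time is $O(k|G|)$.*

*Proof.* Each call peels or reports at least one indicator, and no indicator is peeled or reported twice. There are thus at most $k$ calls. Each blanket, ancestor set or partition into cells takes linear time to compute, and $O(k)$ of them are needed. This proves (iii).

Reported sets are traps by step 1. Suppose a trap $H$ lies in the argument $C$ of a call. Then $H\subseteq An(R_{M(H)})\subseteq An(R_{M(C)})=K$. Since $H$ is linked, either $C$ is reported or $H$ lies in one of the cells passed on in step 3. Induction gives (i).

For (ii), we first show that the argument $C$ of every call is a cell of some ancestral set $T$ with $R_{M(C)}\subseteq T$. Initially this holds with $T=T_0$. If it holds for $C$, then $K\subseteq T$, so each cell of $K$ lies inside $C$ or is disjoint from it. Hence each cell $C'$ of $C\cap K$ is a cell of the ancestral set $K$, and $R_{M(C')}\subseteq R_{M(C)}\subseteq K$.

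For $S\subseteq R$, let $\Phi(S)$ be the product of the functions $\varphi$ over the cells of $S$. Consider a call that reaches step 2, with $C$ and $T$ as above. Since $C$ is a cell of $T$,

$$\Phi(S)=\Phi(S\cap C)\,\Phi(S\setminus C)\qquad\text{for all }S\subseteq T.\tag{4}$$

The set $K_{I_j}\cup\{I_j\}$ is an ancestral subset of $T$. It contains no proper descendant of $I_j$, because $I_j\notin K$ and the list is in topological order. So $K_{I_j}$ is ancestral too. Put $C_j=(C\cap K)\cup\{I_1,\dots,I_j\}$. The topological order also gives $C\cap K_{I_j}=C_{j-1}$. By Lemma 1 and (4),

$$P(I_j=0\,|\,v,K_{I_j}=0)=\frac{\Phi(K_{I_j}\cup\{I_j\})}{\Phi(K_{I_j})}=\frac{\Phi(C_j)}{\Phi(C_{j-1})}.$$

The divisions are valid because $\Phi(K_{I_j})\ge P(R=0|v)>0$.

The last ratio depends only on $v_{M(C)}$. Averaging over the other coordinates of $v$, conditionally on $v_{M(C)}$ and $K_{I_j}=0$, shows that it equals $\rho_{I_j}(v)$. The product over $j$ telescopes to

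$$\varphi_C=\Phi(C\cap K)\prod_{j=1}^m\rho_{I_j}.$$

Starting from $P(T_0=0|v)=\Phi(T_0)$ and substituting this identity recursively gives (3). ∎

### 9.2 A Parity Construction

A *frame* is a pair $(D,B)$, where $D\subseteq V\cup R$ is nonempty and connected by bi-directed edges within $G[D]$, and $B\subseteq V\setminus D$ is a set of parents of members of $D$. The *full frame* of a linked set $H$ is $(D_H,\,M(H)\setminus D_H)$. A *sign* is a variable with values $\pm1$.

**Lemma 3.** *Let $(D,B)$ be a frame and $|\theta|<1$. Each node $N\in V\cup R$ can generate a sign $s_N$ from its latent parents, the signs of its substantive parents and private noise, so that the signs have joint density*

$$1+\theta\prod_{N\in D\cup B}s_N$$

*with respect to the uniform distribution.*

*Proof.* Give the nodes outside $D$ independent uniform signs. Choose a spanning tree of bi-directed edges on $D$. Give each tree edge an independent uniform sign, stored in a latent parent of its two ends. Assign each member of $B$ to one of its children in $D$.

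For $N\in D$, let $s_N$ be the product of the signs of the tree edges at $N$ and the signs of the variables assigned to $N$. At one node of $D$, multiply also by a private sign $\xi$ with mean $\theta$.

On a tree, the map from edge signs to their products at the nodes is a bijection onto the sign vectors with total product $1$. Hence, given $\xi$ and the signs outside $D$, the vector $s_D$ is uniform subject to $\prod_{D}s_N=\xi\prod_B s_N$. Averaging over $\xi$ gives the stated density. ∎

**Lemma 4.** *Let $(D,B)$ be a frame with $H=D\cap R\neq\emptyset$, and put $A=(D\cap V)\cup B$. For $|\theta|<1$ and $\lambda\in(0,1)$, there is a monotone law $Q_\theta$ compatible with $G$ in which $V$ consists of independent uniform signs, $Q_\theta(R=0|v)\ge(1-\lambda)^{|H|}$, and*

$$Q_\theta(T=0|v)=c_T\bigl(1+\gamma_\theta\,\sigma(v)\,\mathbf 1[H\subseteq T]\bigr)\tag{5}$$

*for every ancestral $T$. Here*

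$$\sigma(v)=\prod_{Z\in A}v_Z,\qquad c_T=(1-\lambda/2)^{|T\cap H|},\qquad\gamma_\theta=\theta\Bigl(\frac{\lambda}{2-\lambda}\Bigr)^{|H|}.$$

*Proof.* Apply Lemma 3 and let each substantive variable equal its sign. Since $H\ne\emptyset$, the margin on $V$ is uniform.

Say that $I\in H$ *fires* if $s_I=-1$ and a private coin with success probability $\lambda$ succeeds. Other indicators never fire. Set an indicator to $1$ exactly when it fires or one of its parent indicators equals $1$. This law is monotone and compatible with $G$. If all coins fail then $R=0$, which gives the lower bound.

For ancestral $T$, the event $T=0$ occurs exactly when no member of $T$ fires. Thus

$$Q_\theta(T=0|v)=\mathbb E\Bigl[\prod_{I\in T\cap H}\bigl(1-\tfrac\lambda2+\tfrac\lambda2s_I\bigr)\Bigm|v\Bigr].$$

Given $v$, the product of the signs over a nonempty proper subset of $H$ has mean $0$, and the product over $H$ has mean $\theta\sigma(v)$. Expanding gives (5). ∎

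For the full frame of $H$, the set $A$ equals $M(H)$.

**Lemma 5.** *Two monotone laws have the same manifest distribution if they agree on $P(v_T,T=0)$ for every ancestral $T$ and every value $v_T$ of $V_T$.*

*Proof.* Let $O$ be the random set of indicators equal to $0$. The manifest distribution consists of the numbers $P(v_T,O=T)$. Under a monotone law these vanish unless $T$ is ancestral. For ancestral $T$,

$$P(v_T,O=T)=P(v_T,T=0)-\sum_{T'\supsetneq T}P(v_T,O=T').$$

Each subtracted term is a margin of $P(v_{T'},O=T')$. The claim follows by downward induction on $|T|$. ∎

**Passing to strictly positive laws.** Let $\eta\in(0,1)$. In the network that generates a law's missingness mechanism, let each indicator, independently with probability $\eta$, ignore its inputs and toss a fair coin. Keep $P(V)$ unchanged, and call the result $P^\eta$. This operation preserves membership in $\mathcal M(G)$, and it preserves compatibility with $G$. If $P(V)$ has full support, then $P^\eta$ is strictly positive. Coupling the two laws on the event that no indicator ignores its inputs gives

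$$P^\eta(R=0|v)\ge(1-\eta)^kP(R=0|v),\qquad d_{TV}(P^\eta,P)\le k\eta.\tag{6}$$

### 9.3 Proof of Theorem 1

This proof uses Theorems 2 and 3. Their proofs rely only on the lemmas above and on formula (1), which we establish first.

*(Sufficiency.)* Apply Lemma 2 with $T_0=R$. It gives the decision procedure and its running time. If there is no trap, every indicator is peeled, and (3) reads $P(R=0|v)=\prod_I\rho_I(v)$. Also $P(v)>0$ if and only if $P(v,R=0)>0$. This proves (1), (b) and (c). Theorem 2 gives (d).

*(Necessity.)* Let $H$ be a trap. Theorem 3 shows that (c) and (d) fail. For (b), take the laws $Q_\theta$ of Lemma 4 for the full frame of $H$.

Let $R_W\subseteq K$. By monotonicity, the events $K=0$ and $An(K)=0$ coincide. If $M(H)\subseteq W$, then $H\subseteq An(K)$. Otherwise $\sigma$ averages to zero over the variables outside $W$. In both cases (5) gives

$$Q_\theta(w,K=0)=2^{-|W|}\,c_{An(K)}\bigl(1+\gamma_\theta\,\sigma\,\mathbf 1[M(H)\subseteq W]\bigr).$$

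The same formula holds with $K\cup S$ in place of $K$. Every response rate therefore equals $c_{An(K\cup S)}/c_{An(K)}\in(0,1]$, which does not depend on $\theta$.

The laws $Q_0^\eta$ and $Q_{1/2}^\eta$ are strictly positive and compatible with $G$. As $\eta\to0$, their response rates converge to the same point of $(0,1]^d$. Their probabilities of $R=0$ given $v$ converge to the distinct numbers $c_R$ and $c_R(1+\gamma_{1/2}\sigma(v))$. So no continuous function as in (b) exists. ∎

### 9.4 Proof of Proposition 1

Suppose $H$ is a trap. Its members are joined by bi-directed paths, so they lie in one block $R^{(i)}$. Each member of $M(H)$ is joined to $H$ by an edge or a collider path, so $M(H)\subseteq Mb(R^{(i)})$.

Some $X\in M(H)$ has $R_X$ equal to, or descended from, a member of $H$. Adjacent indicators share a block, so $R_X\in R^{(i)}$. This contradicts $R^{(i)}\cap R_{Mb(R^{(i)})}=\emptyset$. ∎

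### 9.5 Proof of Theorem 2

Write $\varepsilon=\|\tilde P-P^*\|_1$, $f(v)=P(v,R=0)$ and $\tilde f(v)=\tilde P(v,R=0)$. If either $f(v)$ or $\tilde f(v)$ is zero, then $|\hat P(v)-P(v)|\le|\tilde f(v)-f(v)|/\delta$.

Let $E$ be the set on which both are positive. On $E$, all the rates are defined and lie in $[0,1]$. Put $\pi=\prod_I\rho_I\ge\delta$ and $\tilde\pi=\max\{\delta,\prod_I\tilde\rho_I\}$. Then $|\tilde\pi-\pi|\le\sum_I|\tilde\rho_I-\rho_I|$, and by (1),

$$|\hat P-P|=\Bigl|\frac{\tilde f}{\tilde\pi}-\frac f\pi\Bigr|\le\frac{|\tilde f-f|}{\delta}+\frac f{\delta^2}\sum_I|\tilde\rho_I-\rho_I|.$$

Fix $I$. For a value $m$ of $M_I$, let

$$a_m=P(m,K_I=0,I=0),\qquad b_m=P(m,K_I=0,I=1),$$

and define $\tilde a_m,\tilde b_m$ in the same way from $\tilde P$. Where both rates are defined, $(1-\tilde\rho_I)\tilde a_m=\tilde\rho_I\tilde b_m$. Therefore

$$(a_m+b_m)|\rho_I-\tilde\rho_I|=|(1-\tilde\rho_I)a_m-\tilde\rho_Ib_m|\le|a_m-\tilde a_m|+|b_m-\tilde b_m|.$$

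The sum of $f(v)$ over those $v$ with $v_{M_I}=m$ is at most $a_m+b_m$. The events defining the $a_m$ and $b_m$ are disjoint sets of records. Hence $\sum_{v\in E}f|\rho_I-\tilde\rho_I|\le\varepsilon$, and the total error is at most $\varepsilon/\delta+k\varepsilon/\delta^2\le(k+1)\varepsilon/\delta^2$.

For the empirical distribution, summing over records $o$ and applying Cauchy–Schwarz gives $\mathbb E\varepsilon\le\sum_o\sqrt{P^*(o)/n}\le\sqrt{L/n}$. ∎

### 9.6 Proof of Theorem 3

Take any frame whose sets $H$ and $A$, as in Lemma 4, satisfy

$$\emptyset\ne H\subseteq An(R_A).\tag{7}$$

The full frame of a trap is one such frame. Choose $\lambda$ with $(1-\lambda)^k>\delta$, put $\gamma=\gamma_{1/2}$, and define

$$P_1=Q_{1/2},\qquad P_2(v,r)=2^{-|V|}\bigl(1+\gamma\sigma(v)\bigr)\,Q_0(r|v).$$

By (7), $A\neq\emptyset$, so $P_2$ is a probability distribution. Both laws are monotone, lie in $\mathcal M_\delta(G)$ and have full support on $V$. Their margins on $V$ are at distance $\gamma$. For ancestral $T$,

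$$P_1(v,T=0)=2^{-|V|}c_T\bigl(1+\gamma\sigma\mathbf 1[H\subseteq T]\bigr),\qquad P_2(v,T=0)=2^{-|V|}c_T(1+\gamma\sigma).$$

These are equal if $H\subseteq T$. If $H\not\subseteq T$, then (7) implies $R_A\not\subseteq T$. Some member of $A$ then lies outside $V_T$, and summing over it removes the term in $\sigma$. Lemma 5 gives $P_1^*=P_2^*$.

For small $\eta$, the laws $P_1^\eta$ and $P_2^\eta$ are strictly positive and, by (6), lie in $\mathcal M_\delta(G)$. Let $\mu_1,\mu_2$ be the corresponding laws of $n$ records. By (6) and $P_1^*=P_2^*$, we have $d_{TV}(\mu_1,\mu_2)\le2nk\eta$. For every sample $\omega$, the distances from an estimate to $P_1(V)$ and to $P_2(V)$ sum to at least $\gamma$. Hence

$$\sum_{i=1}^2\mathbb E_{\mu_i}\|\hat P_n-P_i(V)\|_1\ge\gamma\sum_\omega\min\{\mu_1(\omega),\mu_2(\omega)\}\ge\gamma(1-2nk\eta).$$

Letting $\eta\to0$ proves the bound. ∎

### 9.7 Proof of Corollary 1

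Restricting the class of laws preserves sufficiency. For necessity, $P_1$ in Section 9.6 is already compatible with $G$. It is enough to choose a frame satisfying (7) for which $P_2$ is compatible too.

Under $Q_0$, the members of $H$ fire independently of each other and of $V$, so private coins generate that mechanism. By Lemma 3, $P_2$ is therefore compatible with $G$ whenever $A=D'\cup B'$ for a frame $(D',B')$ with $D'\subseteq V$.

In case (i), a trap is a single indicator $I$, and $I\in An(R_Z)$ for some $Z\in M(\{I\})$. There are three possibilities.

- If $Z\in D_{\{I\}}$, let $D$ be the nodes of a bi-directed path from $Z$ to $I$ in that district. Take $B=B'=\emptyset$ and $D'=D\setminus\{I\}$.
- If $Z\notin D_{\{I\}}$ and $Z\to I$, take $D=\{I\}$, $B=D'=\{Z\}$ and $B'=\emptyset$.
- Otherwise $Z$ lies outside $D_{\{I\}}$ and has a substantive child in it. Let $D$ be the nodes of a bi-directed path from that child to $I$. Take $B=B'=\{Z\}$ and $D'=D\setminus\{I\}$.

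In each case $Z\in A=D'\cup B'$, so (7) holds.

In case (ii), use the full frame of a trap $H$. The members of $A=M(H)$ are pairwise adjacent. Let $Z$ be the last of them in a topological order. Let $D'$ consist of $Z$ and the members of $A$ joined to it by a bi-directed edge. The remaining members of $A$ are parents of $Z$, and we take them as $B'$. ∎

### 9.8 Proof of Theorem 4

By Lemma 2(i), and because $M$ is increasing, it suffices to check the reported traps.

*(Sufficiency.)* Since $T_0$ is closed, $M(T_0)\subseteq V_{T_0}$. So the right side of (3) depends only on $(x,y,z)$, and on the support,

$$\frac{P(x,y,z,T_0=0)}{\prod_{I\in J}\rho_I}=P(x,y,z)\prod_{H\in\mathcal H}\varphi_H .$$

The left side is determined by the manifest distribution, and its numerator is positive exactly when $P(x,y,z)$ is. By hypothesis, the last product is a positive function of $x$ alone. Summing over $z$ and normalizing over $y$ gives (2).

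*(Necessity.)* Let $H\subseteq T_0$ be a trap with $M(H)\not\subseteq X$. Put $W=X\cup Y$ and $T_1=\{I\in T_0:M(\{I\})\ne\emptyset\}$.

**State spaces.** Let each $Z\in V$ be a vector of signs with coordinates $a_Z$, $s_Z$ and $t_Z^I$ for $I\in T_1$. Define

$$\alpha=\prod_{Z\in W}a_Z,\qquad\sigma=\prod_{Z\in M(H)}s_Z,\qquad\tau_I=\prod_{Z\in M(\{I\})}t^I_Z,\qquad\tau=\prod_{I\in T_1}\tau_I .$$

**Mechanisms.** Fix $\lambda\in(0,1)$ and run independent copies of the construction in Lemma 4, each on its own coordinates.

- One copy uses the $s$-coordinates, the full frame of $H$, and $\theta=\pm\frac12$.
- For each $I\in T_1$, one copy uses the $t^I$-coordinates, the full frame of $\{I\}$, and $\theta=-\frac12$.

The $a$-coordinates are independent and uniform. An indicator equals $1$ exactly when it fires in some copy or has a parent indicator equal to $1$. This defines two monotone laws $P_0^\pm$, compatible with $G$ and uniform on $V$. Since the copies are independent, for ancestral $T$ we have

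$$P_0^\pm(T=0|v)=c'_T\bigl(1\pm\gamma\sigma\mathbf 1[H\subseteq T]\bigr)\prod_{I\in T\cap T_1}(1-\beta\tau_I).$$

The constants $c'_T>0$ and $\beta,\gamma\in(0,1)$ are the same for both laws.

**Substantive distributions.** Let $P^\pm(V)$ have density

$$p^\pm=(1\mp\gamma\sigma)\bigl(1+\tfrac12\sigma\alpha\tau\bigr)\prod_{I\in T_1}(1+\beta\tau_I)\tag{8}$$

with respect to the uniform distribution. This function is positive. It has mean one, as is seen by averaging over the $a$-, $s$- and $t$-coordinates in that order. Set $P^\pm(v,r)=P^\pm(v)P_0^\pm(r|v)$. Both laws are monotone and lie in $\mathcal M(G)$.

**The manifest distributions agree.** Let $T$ be ancestral. If $H\subseteq T$, the factors that distinguish the two laws multiply to $1-\gamma^2$. So $P^+(v,T=0)=P^-(v,T=0)$.

Suppose $H\not\subseteq T$. Since $(1+\beta\tau_I)(1-\beta\tau_I)=1-\beta^2$, the difference $P^+(v,T=0)-P^-(v,T=0)$ is a constant multiple of

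$$\bigl(\sigma+\tfrac12\alpha\tau\bigr)\prod_{I\in T_1\setminus T}(1+\beta\tau_I).\tag{9}$$

We show that (9) sums to zero over the variables outside $V_T$. Because $H$ is a trap and $T$ is ancestral, some $Z\in M(H)$ lies outside $V_T$. Summing over $s_Z$ removes the term in $\sigma$. For the term in $\alpha\tau$ there are two cases.

- If $R_W\not\subseteq T$, some $Z\in W$ lies outside $V_T$. Summing over $a_Z$ removes the term.
- If $R_W\subseteq T$, then $T\cap T_0$ is an ancestral proper subset of $T_0$ that contains $R_W$. By minimality of $T_0$, it is not closed. So there are $I\in T\cap T_1$ and $Z\in M(\{I\})\cap V_m$ with $R_Z\notin T\cap T_0$. Since $T_0$ is closed, $R_Z\in T_0$, and therefore $Z\notin V_T$. As $I\in T$, the sign $t_Z^I$ occurs in (9) only through $\tau$. Summing over it removes the term.

By Lemma 5, the two manifest distributions are equal.

**The queries differ.** If $P^+(Y|X)=P^-(Y|X)$, then $P^+(w)/P^-(w)$ is a function of $x$ alone. We show that it is not.

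If $M(H)\subseteq W$, then by (8) this ratio equals $(1-\gamma\sigma)/(1+\gamma\sigma)$. Some $Z\in M(H)$ lies in $Y$, and flipping $s_Z$ changes the ratio.

If $M(H)\not\subseteq W$, expand (8) using $\sigma^2=1$ and average over $V\setminus W$. The terms that contain $\sigma$ vanish. The density of $W$ is thus $F\mp\frac12\gamma\alpha F'$, where

$$F=\prod_{I\in T_1}(1+\beta\bar\tau_I),\qquad F'=\prod_{I\in T_1}(\bar\tau_I+\beta).$$

Here $\bar\tau_I=\tau_I$ if $M(\{I\})\subseteq W$, and $\bar\tau_I=0$ otherwise. Since $0<\beta<1$, $F'$ never vanishes, so the ratio differs from $1$. Flipping $a_Z$ for any $Z\in Y$ reverses $\alpha$ and leaves $x$, $F$ and $F'$ unchanged. This replaces the ratio by its reciprocal, which is a different number. ∎

### 9.9 Proof of Corollary 2

The sufficiency part of Theorem 4 holds throughout $\mathcal M(G)$, and the two laws constructed for its necessity part are monotone. The statement about $P(V)$ is the case $Y=V$, $X=\emptyset$. ∎
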